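# Transient Behavior of Queues with Level-Dependent Spectrally Positive Lévy Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a queue whose input is spectrally positive and whose Lévy triplet is a Borel function of the workload. The triplet is assumed bounded and uniformly away from subordinators. We show that the workload process exists and is unique in law if and only if two deterministic level-crossing equations are uniquely solvable. In that case we determine its distribution at an exponential time. With finitely many thresholds, and any spectrally positive input other than a subordinator in each layer, the criterion always holds and the workload transform follows from a finite recursion. Infinitely many thresholds can destroy uniqueness. For two inputs of unbounded variation with scale functions $W_1,W_2$, uniqueness holds for all switching sets with countable boundary if and only if $\int_0^1\min\{W_1'/W_1,W_2'/W_2\}\,dy=\infty$.

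## 1. Introduction

Boxma, Mandjes, Rutgers and Scheinhardt [4, Theorem 1] found the Laplace–Stieltjes transform (LST) of the workload at an independent exponential time $T_\beta$ of rate $\beta>0$. Their queue is fed by one compound Poisson process with drift below a threshold and by another above it. They leave open the extensions to general spectrally positive input and to several thresholds, and observe that their first-event decomposition carries no information once a Brownian part is present. This paper provides both extensions, as special cases of a theorem in which the whole triplet varies with the level.

We replace the first-event decomposition by a balance identity for occupation measures. Since the input has no negative jumps, the identity is a Volterra equation of the first kind. This equation governs existence, uniqueness and the transient distribution.

#### Models and objectives

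At level $z\ge0$ the input has Laplace exponent
$$\varphi(z,\alpha)=-r(z)\alpha+\tfrac12\sigma^2(z)\alpha^2+\int_{(0,\infty)}\big(e^{-\alpha s}-1+\alpha(s\wedge1)\big)\,\nu(z,ds),$$
with $r,\sigma,\nu$ Borel in $z$. The following is assumed throughout.

**Assumption 1.** We have $\sup_z\{|r(z)|+\sigma^2(z)+\int(s^2\wedge1)\,\nu(z,ds)\}<\infty$, and $\kappa:=\inf_z\varphi(z,\alpha_0)/\alpha_0>0$ for some $\alpha_0>0$.

This is automatic if only finitely many inputs occur and none is a subordinator. Put
$$\mathcal Lf(z)=r(z)f'(z)+\tfrac12\sigma^2(z)f''(z)+\int\big(f(z+s)-f(z)-f'(z)(s\wedge1)\big)\,\nu(z,ds).\tag{1}$$
A *workload process* is an adapted càdlàg process $V\ge0$, together with an adapted continuous non-decreasing $L$ that starts at $0$ and increases only when $V=0$, such that
$$f(V(t))-\int_0^t\mathcal Lf(V(s))\,ds-f'(0)L(t)$$
is a local martingale for every $f\in C_b^2[0,\infty)$. Such a $V$ has no negative jumps. If the Lévy process $Y_i$ is used on the set $A_i$, this is the martingale formulation of
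$$dV(t)=\sum_i\mathbf 1\{V(t-)\in A_i\}\,dY_i(t)+dL(t).$$

The model is *well posed* if, from every initial level, a workload process exists and the law of $V$ is unique. We write $\chi(x)=\mathbb E_xe^{-\alpha V(T_\beta)}$. There are three results.

- Theorem 1 gives a necessary and sufficient condition for well-posedness, and the law of $V(T_\beta)$ in every well-posed model.
- Theorem 2 verifies the condition for finitely many thresholds and gives $\chi(x)$ in terms of the scale functions of the layers. The model of [4] is the case of two compound Poisson layers.
- Theorem 3 identifies the pairs of inputs of unbounded variation for which every switching set with countable boundary yields a well-posed model.

#### Motivation

Load control may change the variability of the input as well as its drift, and it may do so in many steps. Brownian and stable inputs arise as heavy-traffic approximations of such systems. With these inputs a threshold is crossed infinitely often in finite time, so the process cannot be built crossing by crossing. A transient analysis must then also decide whether the local dynamics determine the process.

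#### Related literature

Level-crossing Volterra equations are classical for stationary dams with input of bounded variation [5, 9]. Bekker, Boxma and Resing [2] obtained the stationary LST of a two-layer queue from a martingale identity, which they inverted on the lower layer. Section 4 builds on that idea. The transient analysis in [1] concerns a different model, which switches back only when the system empties.

When only the drift depends on the level, fluctuation identities are known for one threshold [15], and for several thresholds or monotone rate functions [6, 19]. Noba and Yano [18] and Noba [17] join two different processes at one level by prescribing an excursion measure. Imkeller and Willrich [10] prove existence for two joined Lévy processes under regularity conditions. Noba [16] expresses potential measures of general processes with one-sided jumps through generalized scale functions. There the process is given, and the scale functions are defined from its excursions. Here they are obtained from the triplet, and the process is constructed from them. We know of no earlier version of the criterion in Theorem 1 or of the test in Theorem 3.

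#### Organization

Section 2 introduces the level-crossing operator. Section 3 treats general level dependence, Section 4 finitely many thresholds, and Section 5 accumulating thresholds. Section 6 concludes. Two longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. The level-crossing operator

With $\bar\nu(z,u)=\nu(z,(u,\infty))$, define
$$k(z,s)=-r(z)+\int_s^1\bar\nu(z,u)\,du\quad(s>0),\qquad K(z,ds)=\tfrac12\sigma^2(z)\delta_0(ds)+k(z,s)\,ds .$$
The function $k(z,\cdot)$ is convex and non-increasing. Uniformly in $z$, it is locally integrable and at least $-C(1+s)$. Integration by parts gives, for $f\in C^2$ constant near infinity,
$$\int e^{-\alpha s}K(z,ds)=\frac{\varphi(z,\alpha)}{\alpha^2},\qquad\mathcal Lf(z)=\int f''(z+s)\,K(z,ds).\tag{2}$$

For a locally finite measure $\mu$, put
$$\mathcal K\mu(dy)=\int\mu(dz)\,K(z,dy-z).$$
On $[0,b)$ this depends only on the restriction of $\mu$ to $[0,b)$. We identify a function of $y$ with the measure having that density. A *solution* of $\mathcal K\mu=F$ on $[0,b)$ always means a non-negative measure that is finite on compact subsets of $[0,b)$.

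**Lemma 1.** *Let $\mu\ge0$ be locally finite on $[0,b)$, and let $0<a<b$.*

*(i) For $\alpha\ge\alpha_0$,*
$$\frac\kappa\alpha\int_{[0,a)}(e^{-\alpha z}-e^{-\alpha a})\,\mu(dz)\le\int_{[0,a)}e^{-\alpha y}\,\mathcal K\mu(dy).$$
*Hence an upper bound on $\mathcal K\mu$ bounds $\mu$ on compact sets, and $\mathcal K\mu\le0$ forces $\mu=0$.*

*(ii) If $\mathcal K\mu=F$ just to the left of $a$ and $F(a-)$ exists, then $\int_{[0,a)}k(z,a-z)\,\mu(dz)\le F(a-)$.*

*Proof.* Since $k(z,\cdot)$ is non-increasing, $\int_{[0,t)}e^{-\alpha s}K(z,ds)$ is a concave function of $1-e^{-\alpha t}$. It is non-negative at $t=0+$. At $t=\infty$ it equals $\varphi(z,\alpha)/\alpha^2$, which is at least $\kappa/\alpha$ by convexity of $\varphi(z,\cdot)$. It is therefore at least $(1-e^{-\alpha t})\kappa/\alpha$. Take $t=a-z$ and integrate against $e^{-\alpha z}\mu(dz)$ to get (i).

For almost every $y$ just below $a$ we have $F(y)\ge\int_{[0,y)}k(z,a-z)\,\mu(dz)$. Letting $y\uparrow a$ gives (ii). ∎

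### 2.2. Lévy results

Let $Y_i$ be spectrally positive and not a subordinator. We attach the subscript $i$ to its characteristics, and write $\psi_i$ for the right inverse of $\varphi_i$. The scale function $W_i^{(\beta)}$ has Laplace transform $1/(\varphi_i(\alpha)-\beta)$, and $W_i=W_i^{(0)}$. We use these standard facts [13, 14]:

- $W_i^{(\beta)}$ is log-concave, hence locally Lipschitz, on $(0,\infty)$.
- $W_i^{(\beta)}(0)=0$ exactly when $Y_i$ has unbounded variation, and then $W_i^{(\beta)}\in C^1(0,\infty)$.
- If $\sigma_i>0$, then $W_i'(0+)=2/\sigma_i^2$.

The Stieltjes measure $W_i^{(\beta)}(ds)$ includes the atom at $0$. By (2), its convolution with $K_i(ds)-\beta s\,ds$ is Lebesgue measure:
$$\tfrac12\sigma_i^2W_i^{(\beta)\prime}(t)+\int_{[0,t)}\big(k_i(t-s)-\beta(t-s)\big)\,W_i^{(\beta)}(ds)=1 .\tag{3}$$
The first term is read as zero if $\sigma_i=0$. Identity (3) holds for every $t>0$, because its left side is continuous (split the integral at $t/2$).

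## 3. Level-dependent queueing

### 3.1. Decomposition

Taking $f(z)=e^{-z}$ in the definition shows that $\mathbb EL(t)\le1+Ct$.

**Lemma 2.** *Let $\theta$ be a stopping time with finite mean, and put $G(\cdot)=\mathbb E\int_0^\theta\mathbf 1\{V(t)\in\cdot\}\,dt$. Then*
$$\mathcal KG(y)=\mathbb EL(\theta)+\mathbb E\big(y\wedge V(0)\big)-\mathbb E\big(y\wedge V(\theta)\big).\tag{4}$$

*Proof.* For $g\in C_c[0,\infty)$ put $f(z)=-\int g(y)(y\wedge z)\,dy$. Then $f''=g$ and $f'(0)=-\int g$. Apply optional stopping and (2). ∎

We use two kinds of *stage*. For $0\le a<x<b$, a stage from $x$ lasts until $V$ leaves $(a,b)$. A stage from $0$ lasts until $V$ enters $[b,\infty)$ or equals $0$ at a time $t\ge1$.

In both cases $L(\theta)\le L(1)$. Applying (4) to $\theta\wedge t$, and then Lemma 1, bounds $\mathbb E\theta$ uniformly in the initial level in $[0,b)$. On $[0,b)$, the occupation measures of the two stages satisfy
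$$\mathcal KG_x=p\,(y-a)^+-(y-x)^+,\qquad\mathcal KG_0=\ell_0-p'y.\tag{5}$$
Here $p=\mathbb P_x(V(\theta)=a)$, $\ell_0=\mathbb E_0L(\theta)$ and $p'\ge0$. Both $p$ and $\ell_0$ are positive, since otherwise Lemma 1 would make the occupation measure vanish.

**Lemma 3.** *Suppose a workload process exists from every level, and let $0\le a<x$. Then $\mathcal K\mu=F$ has a solution on every $[0,b)$ for each of*
$$F=1,\qquad F=(y-a)^+,\qquad F=(y-a)^+-(y-x)^+.$$

*Proof.* By (5), $G_x/p$ solves the second equation on $[0,x)$, and $x$ can be arbitrarily large. Adding non-negative multiples of such solutions to $G_x$ and to $G_0/\ell_0$ solves the other two. ∎

The next proposition goes from the equations back to the process. It is proved in Appendix A.

**Proposition 1.** *Consider the equations*
$$\mathcal K\mu=1\qquad\text{and}\qquad\mathcal K\mu=y.\tag{6}$$

*(i) If each has a solution on every $[0,b)$, then a workload process exists from every level.*

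*(ii) If the model is well posed, then each has at most one solution on every $[0,b)$.*

### 3.2. Derivation of the transient distribution

Our criterion is the following condition.

**(U)** For every $b>0$, each equation in (6) has exactly one solution on $[0,b)$.

Assume (U), and let $\pi$ and $\mathsf W(0,\cdot)$ be the two solutions on $[0,\infty)$. By Proposition 1 and Lemma 3, the equations with right sides $(y-x)^+$ and $y\wedge x$ have solutions on every $[0,b)$. Any such pair adds up to $\mathsf W(0,\cdot)$, so both are unique. We denote them by $\mathsf W(x,\cdot)$ and $\Gamma(x,\cdot)$. By Lemma 3, $\mathsf W(x,\cdot)$ is non-increasing in $x$, so $\mathsf W$ is a kernel.

For $\alpha\ge\alpha_0$, Lemma 1 gives
$$\int e^{-\alpha y}\,\mathsf W(x,dy)\le\frac{e^{-\alpha x}}{\kappa\alpha},\qquad\int e^{-\alpha y}\,\pi(dy)\le\frac1\kappa.\tag{7}$$
Hence the following series of kernel products are locally finite for every $\beta$:
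$$\mathsf W^{(\beta)}=\sum_{n\ge0}\beta^n\mathsf W^{n+1},\qquad\pi^{(\beta)}=\sum_{n\ge0}\beta^n\,\pi\mathsf W^n .$$
For level-independent input, the first is the usual expansion of the scale function in $\beta$; see [3].

**Theorem 1.** *Under Assumption 1, the model is well posed if and only if (U) holds. In that case, for $x\ge0$ and $\beta>0$,*
$$\mathbb P_x\big(V(T_\beta)\in dy\big)=\beta\Big(\ell\,\pi^{(\beta)}(dy)-\mathsf W^{(\beta)}(x,dy)\Big),\tag{8}$$
*where*
$$\ell=\mathbb E_xL(T_\beta)=\lim_{b\to\infty}\frac{\beta^{-1}+\mathsf W^{(\beta)}(x,[0,b])}{\pi^{(\beta)}[0,b]} .$$

*Proof.* Well-posedness implies (U) by Lemma 3 and Proposition 1(ii). Conversely, assume (U). Existence is Proposition 1(i).

Let $V$ be any workload process, with initial law $m$, and include $T_\beta$ in the initial $\sigma$-field. Let $\mu$ be the expected occupation measure up to $T_\beta$, so that $\beta\mu$ is the law of $V(T_\beta)$. Write $\mu=\mu'+\mu''$ for the parts before and after the first zero of $V$.

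Apply (4) at $T_\beta$, and at the minimum of $T_\beta$ and the first zero. With $\ell=\mathbb EL(T_\beta)$ this gives
$$\mathcal K\mu'=\int(y\wedge z)\,m(dz)-\beta\int(y\wedge z)\,\mu'(dz),\qquad\mathcal K\mu''=\ell-\beta\int(y\wedge z)\,\mu''(dz).$$
Thus $\mu'+\beta\mu'\Gamma+m\mathsf W$ solves the equation with right side $y$, and $\mu''+\beta\mu''\Gamma$ solves the one with right side $\ell$. By (U), or by Lemma 1 if $\ell=0$,
$$\mu'+\beta\mu'\Gamma+m\mathsf W=\mathsf W(0,\cdot),\qquad\mu''+\beta\mu''\Gamma=\ell\pi.\tag{9}$$

Since $\beta\mu$ is a probability measure, $\beta\mu\Gamma=\mathsf W(0,\cdot)-\beta\mu\mathsf W$. Adding the identities in (9) yields
$$\mu=\ell\pi-m\mathsf W+\beta\mu\mathsf W .$$
Iterate this, using (7) with $\alpha>\max\{\alpha_0,\beta/\kappa\}$ to discard the remainder. We obtain $\mu=\ell\pi^{(\beta)}-m\mathsf W^{(\beta)}$. The relation $\beta\mu[0,b]\to1$ then determines $\ell$ as stated, with $m\mathsf W^{(\beta)}$ in place of $\mathsf W^{(\beta)}(x,\cdot)$.

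As $\beta$ is arbitrary, $m$ determines the one-dimensional laws of $V$. Reweighting by a bounded positive functional of the past up to time $s$, and shifting by $s$, again gives a workload process. The finite-dimensional laws are therefore determined by induction, as in [8, Theorem 4.4.2]. ∎

### 3.3. Stationary limit

**Corollary 1.** *In a well-posed model, $\lim_{\beta\downarrow0}\mathbb P_0(V(T_\beta)\in B)=\pi(B)/\pi[0,\infty)$ for bounded Borel $B$. The limit is zero if $\pi$ is infinite.*

*Proof.* For $x=0$ we have $\mu=\mu''$, so (9) gives $0\le\beta\ell\pi-\beta\mu\le\beta\mathsf W(0,\cdot)$. The first inequality gives $\beta\ell\ge1/\pi[0,\infty)$. The second gives $\limsup\beta\ell\le1/\pi[0,b]$ for every $b$. Hence $\beta\ell\to1/\pi[0,\infty)$, and the claim follows. ∎

## 4. Finitely many thresholds

Let $0=v_1<\dots<v_n<v_{n+1}=\infty$. On $I_i=[v_i,v_{i+1})$ the input is a spectrally positive Lévy process $Y_i$ that is not a subordinator.

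### 4.1. Decomposition

Fix $\beta\ge0$ and put $\mathcal K_\beta\mu=\mathcal K\mu-\beta\int(y-z)^+\mu(dz)$. For $x\in I_i$ and $v=v_{i+1}$, define non-negative kernels
$$S(x,dy)=\mathbf 1\{y\in I_i\}\,W_i^{(\beta)}(dy-x),$$
$$R(x,dw)=\tfrac12\sigma_i^2W_i^{(\beta)\prime}(v-x)\,\delta_v(dw)+\mathbf 1\{w>v\}\int S(x,dz)\big(\bar\nu_i(w-z)+\beta\big)\,dw ,$$
with $R(x,\cdot)=0$ if $i=n$. The kernel $R$ leads to higher layers only, so $R^n=0$. Put $U=\sum_{j<n}R^jS$.

**Lemma 4.** *The operator $\mathcal K_\beta$ is injective on locally finite signed measures on any $[0,b)$. Moreover,*
$$\mathcal K_\beta S(x,\cdot)=\mathbf 1\{y\ge x\}-R(x,[0,y]),\qquad\mathcal K_\beta U(x,\cdot)=\mathbf 1\{y\ge x\},\tag{10}$$
*and $R(x,[0,y])\le C(1+y)$ uniformly in $x$.*

*Proof.* Suppose that $\mathcal K_\beta\delta=0$ and that $\delta$ vanishes below $v_i$. Then $(K_i-\beta s\,ds)*\delta=0$ on $I_i$. Convolving with $W_i^{(\beta)}(ds)$ shows that $\delta$ vanishes on $I_i$. Injectivity follows by induction.

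For $y<v$, the first identity in (10) is (3). For $y>v$, its left side equals
$$\int S(x,dz)\big(k_i(y-z)-\beta(y-z)\big).$$
By (3) this tends to $1-R(x,\{v\})$ as $y\downarrow v$, and its derivative is minus the density of $R(x,\cdot)$. This proves the first identity. It also proves the bound, since $k_i(s)\ge-C(1+s)$. The second identity follows by telescoping. ∎

### 4.2. Derivation of $\chi(x)$

For $\alpha>0$, put $g_\alpha(w)=e^{-\alpha w}$ and $q_\alpha(w)=0$ for $w\ge v_n$. Extend these functions downwards, one layer at a time, by
$$g_\alpha(w)=\int R(w,dz)\,g_\alpha(z),\qquad q_\alpha(w)=\int S(w,dy)\,e^{-\alpha y}+\int R(w,dz)\,q_\alpha(z).$$
Finally, put
$$u_\alpha=q_\alpha+\frac{\alpha}{\varphi_n(\alpha)-\beta}\,g_\alpha .$$

**Theorem 2.** *The model with finitely many thresholds is well posed. Let $x\ge0$, $\beta>0$ and $\psi=\psi_n(\beta)$. Then*
$$\mathbb P_x\big(V(T_\beta)\in dy\big)=\beta\int_x^\infty\Big(\frac{g_\psi(w)}{g_\psi(0)}\,U(0,dy)-U(w,dy)\Big)\,dw,$$
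*and, for $\alpha>0$ with $\alpha\ne\psi$,*
$$\chi(x)=\beta\int_x^\infty\Big(\frac{g_\psi(w)}{g_\psi(0)}\,u_\alpha(0)-u_\alpha(w)\Big)\,dw.\tag{11}$$

*Proof.* Take $\beta=0$ in Lemma 4. Then $U(0,\cdot)$ and $\int_0^\infty U(w,\cdot)\,dw$ are the unique solutions of (6), so Theorem 1 gives well-posedness.

Now let $\beta>0$. At $\theta=T_\beta$, identity (4) reads $\mathcal K_\beta\mu=\ell-(y-x)^+$. By Lemma 4,
$$\mu=\ell\,U(0,\cdot)-\int_x^\infty U(w,\cdot)\,dw .$$
For $\alpha>\psi$, the relation $U=S+RU$ shows that $u_\alpha(w)$ is the LST of $U(w,\cdot)$. Therefore
$$\chi(x)=\beta\Big(\ell\,u_\alpha(0)-\int_x^\infty u_\alpha(w)\,dw\Big).$$

By the bound on $R$, the values of $g_\alpha,q_\alpha$ at $0$ and their integrals over $(x,\infty)$ are analytic in $\operatorname{Re}\alpha>0$. The identity thus extends to all $\alpha>0$ with $\alpha\ne\psi$. Its left side stays bounded as $\alpha\to\psi$, which forces $\ell g_\psi(0)=\int_x^\infty g_\psi(w)\,dw$. Finally $g_\psi(0)>0$, because $\beta>0$ makes the density of $R$ positive. ∎

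We compare (11) with known cases.

#### (i) No threshold

For $n=1$ we recover the classical formula (see [7])
$$\chi(x)=\frac{\beta}{\beta-\varphi_1(\alpha)}\Big(e^{-\alpha x}-\frac\alpha\psi e^{-\psi x}\Big).$$

#### (ii) One threshold

For $n=2$ and $v=v_2$ we have $q_\alpha(w)=\int_{[w,v)}e^{-\alpha y}\,W_1^{(\beta)}(dy-w)$. Transforming (10) gives
$$g_\alpha(w)=e^{-\alpha w}-\frac{\varphi_1(\alpha)-\beta}{\alpha}\,q_\alpha(w),\qquad u_\alpha(w)=\frac{\alpha e^{-\alpha w}+\big(\varphi_2(\alpha)-\varphi_1(\alpha)\big)q_\alpha(w)}{\varphi_2(\alpha)-\beta}.$$
For compound Poisson inputs, (11) is then a closed form of the LST in [4, Theorem 1], with no linear system left to solve. At $\beta=0$, $u_\alpha(0)$ is the stationary LST of [2] up to normalization.

**Remark 1.** In case (ii), $\pi\{v\}=\frac12\sigma_1^2W_1'(v)W_2(0)$. So with a Brownian part below $v$ and bounded variation above it, the workload spends positive time at the threshold. It then matters that $v$ belongs to the upper layer. ◇

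## 5. Accumulating thresholds

Let $Y_1,Y_2$ have unbounded variation. We use $Y_1$ on $A_1=A$ and $Y_2$ on $A_2=[0,\infty)\setminus A$, where $A$ has countable boundary. Put $D=\partial A\cup\{0\}$.

The function $h_i=W_i'/W_i$ is non-increasing, and $\int_0^1h_i=\infty$. The relevant test is
$$\int_0^1\min\{h_1(y),h_2(y)\}\,dy=\infty.\tag{T}$$

If $\sigma_i>0$, then $h_i(y)\sim1/y$ as $y\downarrow0$. If $\sigma_i=0$, then $k_i(0+)=\infty$. Whenever $k_i\ge0$ near zero we have, for small $y$,
$$W_i(y)k_i(y)\le1,\qquad W_i(2y)\le3W_i(y),\qquad h_i(y)\le3/y.\tag{12}$$
The first bound follows from (3). For the second, $K_i*W_i(y)=y$ gives $K_i[0,y]W_i(y)\ge y$ and $K_i[0,y]W_i(2y)\le3y$. The third follows from $\frac y2h_i(y)\le\log\big(W_i(y)/W_i(y/2)\big)$.

In particular, (T) holds for every $Y_2$ as soon as $\liminf_{y\downarrow0}yh_1(y)>0$. This is the case if $Y_1$ has a Brownian part or is stable.

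### 5.1. Existence

**Proposition 2.** *Both equations in (6) have solutions on $[0,\infty)$. Every solution on $[0,b)$ is absolutely continuous.*

*Proof.* Let $F\in\{1,y\}$. If $m_1,m_2\ge0$ and $K_1*m_1+K_2*m_2=F$, then neither measure has an atom. Indeed, each $K_i$ has an atom or an unbounded density at $0$, and is locally bounded below.

Approximate $A$ as follows. On $[j/n,(j+1)/n)$ with $j<n^2$ use the input assigned to $j/n$, and on $[n,\infty)$ use $Y_1$. Section 4 provides solutions, which are locally bounded uniformly in $n$ by Lemma 1. Split each according to the input used, and take vague subsequential limits $m_1,m_2$. Then $K_1*m_1+K_2*m_2=F$, and $m_i$ is carried by the closure of $A_i$. Since $m_i$ has no atoms and $D$ is countable, $m_i$ is carried by $A_i$. Hence $m_1+m_2$ is a solution.

Now let $\mu$ be any solution, and let $(v,v')$ be a component of $[0,b)\setminus D$, with input $Y_i$. For $y>v$ put $P(y)=\int_{[0,v)}k(z,y-z)\,\mu(dz)$. By Lemma 1(ii), $F-P$ is the distribution function of a measure $\gamma\ge0$ on $[v,v')$. By (3), $\mu=\gamma*W_i(ds)$ on that interval, and this is absolutely continuous. ∎

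### 5.2. Uniqueness

The test enters through the following lemma, proved in Appendix B.

**Lemma 5.** *For each sign, let $m_1^\pm,m_2^\pm$ be finite non-negative absolutely continuous measures on $(0,\varepsilon)$. Suppose that:*

*(a) $F^\pm:=K_1*m_1^\pm+K_2*m_2^\pm$ are functions of bounded variation with $F^\pm(0+)>0$;*

*(b) there is an integrable $\lambda$ such that, for almost every $y$ and at least one sign, the densities of $m_1^\pm,m_2^\pm$ vanish at $y$ and $\sum_i\bar\nu_i*m_i^\pm(y)\le\lambda(y)$.*

*Then (T) fails.*

**Proposition 3.** *Under (T), each equation in (6) has at most one solution on $[0,b)$.*

*Proof.* Let $\delta=\delta^+-\delta^-$ be the Jordan decomposition of the difference of two solutions. Put
$$N=\mathcal K\delta^+=\mathcal K\delta^-,$$
and $N=0$ on $(-\infty,0)$. Each of $\delta^\pm$ is dominated by a solution and $k$ is locally bounded below, so $N$ is a locally bounded function. We show that it is non-increasing. Then $\mathcal K\delta^\pm\le0$, and Lemma 1 gives $\delta=0$.

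*Step 1: between thresholds.* This step is a version of Kato's inequality. Let $(v,v')$ be a component of $[0,b)\setminus D$, with input $Y_i$. Let $f$ be the density of $\delta$ on this interval, extended by zero. For $y>v$ put
$$P^\pm(y)=\int_{[0,v)}k(z,y-z)\,\delta^\pm(dz),\qquad p^\pm=-(P^\pm)'\ge0.\tag{13}$$
On $(v,v')$ we have $K_i*f=P^--P^+$ and $N=K_i*f^++P^+$.

A locally Lipschitz $g$ that vanishes on $(-\infty,0]$ satisfies, for almost every $y<b$,
$$(K_i*g)'(y)=\tfrac12\sigma_i^2g'(y)+k_i(b)g(y)+\int_0^b\big(g(y)-g(y-s)\big)\bar\nu_i(s)\,ds .$$
Let the subscript $\eta$ denote convolution with a smooth probability density on $[0,\eta]$. Apply the formula to $f_\eta$ and to $(f_\eta)^+$. For $N^\eta:=K_i*(f_\eta)^++P^+_\eta$ we obtain, almost everywhere on $(v+\eta,v')$,
$$-(N^\eta)'=\mathbf 1\{f_\eta>0\}\big(\bar\nu_i*(f_\eta)^-+p^-_\eta\big)+\mathbf 1\{f_\eta\le0\}\big(\bar\nu_i*(f_\eta)^++p^+_\eta\big).$$

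As $\eta\downarrow0$, $N^\eta\to N$ locally in $L^1$ and $f_\eta\to f$ almost everywhere. So $N$ is non-increasing on $(v,v')$. By Fatou's lemma, for almost every $y\in(v,v')$ there is a sign for which
$$f^\pm(y)=0\qquad\text{and}\qquad\int_{[0,y)}\bar\nu(z,y-z)\,\delta^\pm(dz)\le-N'(y).\tag{14}$$

*Step 2: across a point of $D$.* Suppose that $v\in D$ and that $N$ is non-increasing on both $(v-\varepsilon,v)$ and $(v,v+\varepsilon)$. Define $P^\pm$ by (13) with this $v$. Lemma 1(ii) gives $P^\pm(v+)\le N(v-)$, and this is trivial for $v=0$.

Restrict $\delta^\pm$ to $A_i\cap(v,v+\varepsilon)$ and shift by $v$ to obtain measures $m_i^\pm$. Their functions $F^\pm$ are the shifts of $N-P^\pm$, so they have bounded variation. By (14), condition (b) of Lemma 5 holds with $\lambda=-N'(v+\cdot)$. If $N(v+)>N(v-)$, then (a) holds too, contradicting (T). Hence $N$ is non-increasing in a neighborhood of $v$.

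*Step 3.* Consider the points of $(-\infty,b)$ near which $N$ is not almost everywhere equal to a non-increasing function. They form a closed set. It lies in $D$ by Step 1 and has no isolated point by Step 2. A non-empty countable closed set has an isolated point, so this set is empty. ∎

### 5.3. Non-uniqueness

**Proposition 4.** *If (T) fails, there is a set $A$ with $\partial A\subset\{0\}\cup\{2^{-n}:n\ge0\}$ for which $\mathcal K\mu=1$ has two solutions on some $[0,b)$.*

*Proof.* As (T) fails, $\sigma_1=\sigma_2=0$. Choose $b\in(0,1)$ with $k_1(b),k_2(b)\ge0$. Let $H_i$ be the driftless subordinator whose Lévy measure has tail $k_i(s)\mathbf 1\{s<b\}$. Its potential measure solves $K_i*\mu=1$ on $[0,b)$, so it equals $W_i(ds)$ there. By the strong Markov property and (12), for small $y$,
$$\mathbb P\big(H_i\text{ visits }[y,2y)\big)\le\frac{W_i(3y)-W_i(y)}{W_i(y)}\le18\,y\,h_i(y).$$

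For $n\ge1$, assign $[2^{-n},2^{-n+1})$ to an input with the larger value of $h_i(2^{-n})$. Assign the remaining levels to $Y_1$. Since (T) fails,
$$\sum_n2^{-n}\min\{h_1,h_2\}(2^{-n})<\infty .$$
By the Borel–Cantelli lemma, $H_i$ visits only finitely many of the intervals assigned to the other input.

Stop $H_i$ when it first enters $(A_{3-i}\cap(0,b))\cup[b,\infty)$. Let $m_i$ be its expected occupation measure before that time, and let $\gamma_i$ be the law of its position at that time. Then $m_i$ is carried by $A_i$, and $\gamma_i\{0\}=0$. On $[0,b)$ we have $W_i(ds)=m_i+\gamma_i*W_i(ds)$, and therefore
$$\mathcal Km_i=1-\gamma_i[0,y].$$

Only finitely many thresholds lie above any $w>0$. So Lemma 4 with $\beta=0$ provides $U(w,\cdot)\ge0$ with $\mathcal KU(w,\cdot)=\mathbf 1\{y\ge w\}$. The measures $\pi_i=m_i+\gamma_iU$ are locally finite by Lemma 1, and both solve $\mathcal K\mu=1$ on $[0,b)$.

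Suppose that $\pi_1=\pi_2$. Since $m_1$ and $m_2$ are mutually singular, $\pi_1-m_1-m_2$ is then non-negative. Its image under $\mathcal K$ is $-1+\gamma_1[0,y]+\gamma_2[0,y]$, which is strictly negative near zero. This contradicts Lemma 1. ∎

Propositions 1–4 and Theorem 1 together give the following.

**Theorem 3.** *Let $Y_1,Y_2$ be spectrally positive Lévy processes of unbounded variation. For every switching set $A$ with countable boundary, a workload process exists from every level. The model is well posed for all such $A$ if and only if (T) holds, and then the law of $V(T_\beta)$ is given by (8). If (T) fails, uniqueness in law fails for a set whose thresholds accumulate only at zero.*

**Remark 2.** The test can fail. Let $a_n=e^{-n^2}$ and $W_i(y)=\sum2^{-n}(1-e^{-y/a_n})$, summed over odd $n\ge1$ for $i=1$ and over even $n\ge2$ for $i=2$. The LST of $W_i(dy)$ is a Stieltjes function, so its reciprocal $\phi_i$ is a complete Bernstein function [21, Theorem 7.3]. Its Lévy density is non-increasing, so $\alpha\phi_i(\alpha)$ is the Laplace exponent of a spectrally positive process. That process has scale function $W_i$, and it has unbounded variation since $W_i(0)=0$.

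Put $b_n=\sqrt{a_na_{n+1}}$. The function $W_i$ that omits the $n$-th term satisfies $W_i(b_n)\ge2^{-n-2}$ and $W_i(b_{n-1})-W_i(b_n)\le e^{1/2-n}$. Hence $\int_{b_n}^{b_{n-1}}\min\{h_1,h_2\}\le4\sqrt e\,(2/e)^n$, which is summable. ◇

**Remark 3.** Countability cannot simply be dropped. Take $\varphi_1(\alpha)=\alpha^2$ and $\varphi_2(\alpha)=\alpha^\gamma$ with $1<\gamma<2$, so that (T) holds. Let $A_2$ be a compact null set of Hausdorff dimension greater than $\gamma-1$. By Frostman's lemma it carries a measure $m\ne0$ with $k_2*m$ bounded. Then $\varepsilon m+(1-\varepsilon\,k_2*m)\,dy$ solves $\mathcal K\mu=1$ for all small $\varepsilon\ge0$, so the model is not well posed. ◇

## 6. Concluding remarks

Under Assumption 1, the two equations in (6) decide whether the queue is well posed and determine its transient distribution. They contain neither $\beta$ nor the initial level. Finitely many thresholds never obstruct uniqueness. For two inputs of unbounded variation, (T) is the exact condition under which countable closed sets of thresholds never do.

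Several questions remain. We do not know the analogue of (T) for three or more inputs. Uniqueness here is always uniqueness in law, and pathwise uniqueness is not addressed. We also have not treated the ruin model of [4].

## Appendix A. Proof of Proposition 1

We use a special case of the superposition principle of Röckner, Xie and Zhang [20, Theorem 1.5]:

> Let $\mathcal A$ be an operator of the form (1) on $\mathbb R$. Assume that its characteristics are Borel and bounded as in Assumption 1, and that its jump sizes are uniformly bounded. If a probability measure $m$ satisfies $\int\mathcal Af\,dm=0$ for all $f\in C_c^2(\mathbb R)$, then the martingale problem for $\mathcal A$ has a càdlàg solution $X$ with $X(t)\sim m$ for all $t\ge0$.

Treating reflection as a drift on a stretched time scale is a device from the theory of constrained martingale problems; see [12]. We use freely the equivalence between martingale problems and semimartingale characteristics [11, Theorem II.2.42].

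### A.1. From a solution to a process

Let $F\in\{1,y\}$, let $\mu$ solve $\mathcal K\mu=F$ on $[0,b')$, and fix $b\in(0,b')$. Define a truncated model, marked by a tilde. Below $b$, each jump size $s$ is replaced by $s\wedge(b+1)$. On $[b,\infty)$ the input is the drift $-1$, for which $K(z,ds)=ds$. Assumption 1 still holds.

For $y>b$ put
$$P(y)=\int_{[0,b)}k\big(z,(y-z)\wedge(b+1)\big)\,\mu(dz).$$
This function is non-increasing and constant beyond $2b+1$, and $P(b+)\le F(b)$ by Lemma 1(ii). Define $\tilde\mu=\mu$ on $[0,b)$ and $\tilde\mu[b,y]=F(b)-P(y)$. Then $\tilde\mu$ is a finite non-negative measure on $[0,2b+1]$, and $\tilde{\mathcal K}\tilde\mu=F(y\wedge b)$. By (2), for $f\in C_c^2$,
$$\int\tilde{\mathcal L}f\,d\tilde\mu+\mathcal Bf=0,\qquad\mathcal Bf=\begin{cases}f'(0),&F=1,\\ f(b)-f(0),&F=y.\end{cases}$$

Let $\rho=d\tilde\mu/d(\tilde\mu+\delta_0)$, which equals $1$ off the origin. Apply the superposition principle to $\mathcal A=\rho\tilde{\mathcal L}+(1-\rho)\mathcal B$, extended by zero to negative levels, and to the probability measure $m=c\,(\tilde\mu+\delta_0)$. We obtain a process $X$ in $[0,2b+1]$. With the clock $\Lambda(t)=\int_0^t\rho(X(s))\,ds$,
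$$\mathbb E\int_0^t\mathbf 1\{X(s)\in B\}\,d\Lambda(s)=c\,t\,\mu(B),\qquad B\subset[0,b).\tag{15}$$

If $F=y$, then $\mu\{0\}=0$, by Lemma 1(i) with $a\downarrow0$. So $\tilde V:=X$ follows the truncated model while it is positive. At zero it waits an exponential time and then jumps to $b$.

If $F=1$, write $X(t)=X(0)+(t-\Lambda(t))+\xi(t)$. The characteristics of the semimartingale $\xi$ have bounded densities with respect to $\Lambda$. On an interval where $\Lambda$ is constant, $X$ would both vanish and increase at unit rate. On $\{\Lambda(\infty)<\infty\}$, $\xi$ would converge and $X$ would tend to infinity. Both are impossible. Hence $\Lambda$ is a homeomorphism of $[0,\infty)$, and $\tilde V:=X\circ\Lambda^{-1}$ is a workload process for the truncated model, with $L(t)=\Lambda^{-1}(t)-t$.

In both cases $\tilde V$ reaches zero almost surely after any finite stopping time. This is because $\tilde{\mathcal L}$ applied to $e^{-\alpha_0z}$ is bounded below by a positive constant on $[0,2b+1]$.

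### A.2. Existence

For $F=y$, the process $\tilde V$ descends from $b$ to $0$ and so visits every $x\in(0,b)$. Restart it at the first such visit, and stop it when it leaves $(0,b)$. For $F=1$, restart $\tilde V$ at its first zero, and stop it when it enters $[b,\infty)$.

If the last jump starts at $z$ and has size $b+1$, redraw its size from $\nu(z,\cdot)$ conditioned on $[b+1,\infty)$. The resulting pieces solve the original martingale problem until they are stopped, and their laws are Borel in the initial level.

Concatenate these pieces, using $b=\lceil x\rceil+1$ from $x>0$ and $b=1$ from $0$. Of any two consecutive completed pieces, one raises the level by at least $1$. Suppose the pieces accumulated at a finite time. Then $V-L$ would have a limit there, because its characteristics are bounded. So would its Skorokhod reflection $V$, which contradicts the infinitely many rises. This proves (i).

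### A.3. Uniqueness

Suppose the model is well posed. By Lemma 3 and A.2, a process that solves the martingale problem up to a stopping time can be continued to a workload process. Hence the laws of the stages of Section 3.1 are unique.

Take $\mu$ and $\tilde V$ as in A.1, and fix $x\in(0,b)$. Cut the path of $\tilde V$ into stages, with $a=0$. Whenever no stage is in progress, a new one starts at the next visit to $x$, or to $\{0,x\}$ if $F=1$. Given the past, the expected occupation measure of a stage is $G_x$ or $G_0$. Stages cannot accumulate in finite time. Between stages, $\tilde V$ is above $x$ or the clock $\Lambda$ is stopped.

Let $n_x(t)$ and $n_0(t)$ be the expected numbers of stages started by time $t$ on the time scale of $X$. Consider the occupation of $[0,x)$ before the first stage, and during the remainder of the stage in progress at $t$. Its expectation is bounded uniformly in $t$, by the estimate preceding (5). So (15) gives, on $[0,x)$ and in total variation,
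$$c\,t\,\mu=n_x(t)\,G_x+n_0(t)\,G_0+O(1).$$

Divide by $t$ and let $t\to\infty$. A finite-dimensional space is closed, so $\mu=c_xG_x+c_0G_0$ on $[0,x)$ for some constants $c_x,c_0$. By (5),
$$F(y)=c_x\,p\,y+c_0(\ell_0-p'y),\qquad y<x.$$
Since $p,\ell_0>0$, this determines $c_0$ and $c_x$, and hence $\mu$ on $[0,x)$. As $x<b<b'$ are arbitrary, (ii) follows. ∎

## Appendix B. Proof of Lemma 5

If $\sigma_i>0$, we may add a constant to $k_i$. This changes only the drift of $Y_i$, and it preserves (a), (b) and the relation $h_i(y)\sim1/y$. So we may assume that $k_1,k_2\ge0$ near zero. All levels below are small, and $0<c\le F^\pm\le C$ there. We take $F^\pm$ right-continuous.

Put
$$M_i^\pm(y)=m_i^\pm(0,y],\qquad M_i=\min\{M_i^+,M_i^-\},\qquad B_i=M_ik_i,$$
and, for $w<y$,
$$Q^\pm(w,y)=F^\pm(w)-\sum_i\int_{(0,w]}k_i(y-z)\,m_i^\pm(dz).$$
Consider almost any $w$, with the sign provided by (b). Then $F^\pm(w)=\sum_ik_i*m_i^\pm(w)$. Since $k_i'=-\bar\nu_i$ and $\bar\nu_i$ is non-increasing,
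$$Q^\pm(w,y)\le(y-w)\,\lambda(w)\qquad\text{for all }y>w.\tag{16}$$

*Step 1: $B_i$ has bounded variation and $B_i(0+)=0$.* By (b), $M_i\bar\nu_i\le\lambda$ almost everywhere. Hence $B_i'\ge-\lambda$, and since $B_i\ge0$ it has bounded variation. Moreover,
$$B_i(y)\le M_i(y)k_i(\eta)+\int_0^\eta\lambda\qquad\text{for }y<\eta.$$
Let $y\downarrow0$ and then $\eta\downarrow0$.

*Step 2: for small $y$, neither sign attains both minima $M_1(y)$ and $M_2(y)$.* Suppose one sign does so along a sequence $y\downarrow0$. The function
$$\Delta_i(s)=K_i[0,s]-sk_i(s)=\tfrac12\sigma_i^2+\int_0^su\,\bar\nu_i(u)\,du$$
is non-negative and non-decreasing. Integrating $F^\pm$ over $(0,y)$, for the sign in question, gives
$$cy\le\sum_iM_i(y)K_i[0,y]=\sum_iM_i(y)\Delta_i(y)+y\sum_iB_i(y).$$
By Step 1, $\sum_iM_i(y)\Delta_i(y)\ge cy/2$ eventually. Therefore, for both signs,
$$\int_0^{2y}Q^\pm(w,2y)\,dw=\sum_i\int_{(0,2y)}\Delta_i(2y-z)\,m_i^\pm(dz)\ge\frac{cy}2 .$$

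The integrand on the left is at most $C$. It is non-increasing in $w$ up to the oscillation of $F^\pm$ on $(0,2y)$, which tends to zero. It follows that $Q^\pm(w,2y)\ge c/9$ for both signs and all $w\le cy/(4C)$. By (16), $\lambda(w)\ge c/(18y)$ for almost every such $w$. Thus $\int_0^y\lambda\ge c^2/(72C)$ along the sequence, contradicting integrability.

Consequently, for small $y$, each sign attains at least one of the two minima.

*Step 3: a bound on $\min\{h_1,h_2\}$.* Let $\omega$ be the sum of the variation measures of $F^+,F^-,B_1,B_2$, and put
$$e(y)=\frac6y\int_{(0,y]}w\,\omega(dw).$$
By Fubini's theorem, $e(y)/y$ is integrable at zero.

Fix almost any small $y$, and suppose that (16) holds at $y$ with the sign $+$; the other case is symmetric. By Step 2 there is a $j$ with $M_j^+(y)=M_j(y)$. Put $i=3-j$ and $\Theta=F^+-B_j$. By Step 1, $\Theta\ge c/2$ near zero.

Since $K_j*m_j^+\ge M_j^+k_j\ge B_j$, we have $K_i*m_i^+\le\Theta$. Convolving with $W_i(ds)$ and using (3),
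$$M_i^+(y)\le\int_0^y\Theta(y-s)\,W_i'(s)\,ds\le W_i(y)\Theta(y)+\int_{(0,y]}\big(W_i(y)-W_i(y-w)\big)\,\omega(dw).$$
Now $1-W_i(y-w)/W_i(y)\le6w/y$. This is trivial for $w\ge y/2$, and otherwise it follows from $h_i(y/2)\le6/y$. Hence
$$M_i^+(y)\le W_i(y)\big(\Theta(y)+e(y)\big).\tag{17}$$

On the other hand, (16) for $Q^+(y,3y)$ gives
$$F^+(y)-2y\lambda(y)\le M_i^+(y)k_i(2y)+M_j^+(y)k_j(2y)\le\frac{M_i^+(y)}{W_i(2y)}+B_j(y),$$
where we used (12) and the choice of $j$. Combining this with (17),
$$\Theta(y)\Big(1-\frac{W_i(y)}{W_i(2y)}\Big)\le2y\lambda(y)+e(y).$$
By (12) and the monotonicity of $h_i$, the bracket is at least $yh_i(2y)/3$. We conclude that, for almost every small $y$,
$$\min\{h_1,h_2\}(2y)\le\frac6c\Big(2\lambda(y)+\frac{e(y)}y\Big).$$
The right side is integrable at zero, so (T) fails. ∎
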